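\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of an LMI Condition for Static Output Feedback Control of Uncertain Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Abbaszadeh and Marquez on robust $H_\infty$ static output feedback for discrete-time Lipschitz systems with norm-bounded time-varying uncertainty. In that theorem, two linear matrix inequalities (LMIs) and a rank condition yield a stabilizing gain with a prescribed attenuation level, for all Lipschitz constants up to an explicit value $\gamma^*$. The guarantee is local or global according to the Lipschitz condition. We evaluate each LMI at one vector and add the results. The sum is the required dissipation inequality, and the argument uses no bound on a cross term, no matrix inverse and no Schur complement. It also allows nonstrict LMIs and covers all Lipschitz constants below $\frac{1+\sqrt2}{2}\gamma^*$. An example shows that no larger universal factor preserves the attenuation level.
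\end{abstract}

\section{Introduction}

Static output feedback (SOF) is easy to implement but hard to design, because the Lyapunov inequality is not jointly convex in the gain and the Lyapunov matrix; see the survey \cite{Syrmos}. Much of the literature therefore looks for sufficient conditions in the form of LMIs, sometimes with an added equality constraint \cite{CT}. For discrete-time plants with a quadratically bounded nonlinearity, LMI conditions were given by Stipanovi\'c and \v{S}iljak \cite{SS}, and output feedback designs by Ho and Lu \cite{HL} and by Bedioui, Salhi and Ksouri \cite{BSK}.

Abbaszadeh and Marquez \cite[Theorem~1]{AM} treat a Lipschitz nonlinearity, time-varying parametric uncertainty and an $H_\infty$ requirement together; see also their earlier paper \cite{AM09}. Their condition is a pair of LMIs, one for the state and one for the disturbance. The proof in \cite{AM} expands the increment of a Lyapunov function and bounds three cross terms by Young's inequality. It then estimates $2P^{-1}+(\epsilon_1I-P)^{-1}$ through a chain of matrix identities, removes the uncertainty with a majorization lemma, and reaches the LMIs by Schur complements. The same pair, without parametric uncertainty, is invoked in \cite{Kh} without a new proof, and we know of no other argument for it. Short proofs by the S-procedure are available for different conditions, such as that of \cite{NVTC}, but these do not establish the theorem of \cite{AM}.

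In this paper we replace the whole sequence of estimates by one identity. Its ingredients are standard: dissipation inequalities \cite{Willems}, multipliers for quadratic constraints \cite{BEFB}, and the use of the next state as a coordinate of the vector on which an LMI is evaluated, as in de Oliveira and Skelton \cite{dOS}. The LMIs and the recovery of the gain are those of \cite{AM}. What is new is the choice of the two vectors. They divide the nonlinearity between the two LMIs in the ratio $\sqrt2:1$, so that all unwanted terms cancel. This also enlarges the guaranteed range of Lipschitz constants by about $20\%$.

Section~2 states the problem. Section~3 contains the complete proof. Section~4 records what it implies for nonlinear uncertainty, and Section~5 gives the example showing that the new factor cannot be increased. These last two sections are not needed for the proof.

\section{Preliminaries and Problem Statement}

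The plant is
\begin{align*}
(\Sigma_1):\quad x(k+1)&=(A+M_1F(k)N)x(k)+\Phi(x(k),u(k))+B_1u(k)+B_2w(k),\\
y(k)&=(C+M_2F(k)N)x(k)+Dw(k),\\
z(k)&=Hx(k),
\end{align*}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $w\in\ell_2$ and $\rank B_1=m$. The matrices $F(k)$ are unknown and satisfy $F(k)^TF(k)\le I$. On a neighborhood $\mathcal D$ of the origin we assume, uniformly in $u$, that
\begin{equation}\label{growth}
|\Phi(x,u)|\le\gamma|x|,\qquad x\in\mathcal D.
\end{equation}
This follows from the hypothesis of \cite{AM}, namely that $\Phi(0,u)=0$ and that $\Phi$ has Lipschitz constant $\gamma$ in $x$ on $\mathcal D$.

Given $\mu>0$, we seek a control law $u=Ky$ for which the closed loop has the following two properties, for every such $F$ and $\Phi$.
\begin{itemize}
\item[(a)] When $w=0$, the origin is exponentially stable, and globally so if $\mathcal D=\mathbb R^n$.
\item[(b)] Every trajectory that starts at $x(0)=0$ and stays in $\mathcal D$ satisfies $\|z\|\le\mu\|w\|$.
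\end{itemize}
The restriction in (b) is void in the global case. In the local case it is implicit in \cite{AM}, since no bound on $\Phi$ is assumed outside $\mathcal D$. Remark~\ref{local} shows that it holds for all sufficiently small disturbances.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_2$ norm. The symbol $\col$ stacks vectors, $\vect$ stacks the columns of a matrix, $\otimes$ is the Kronecker product, and $\star$ marks blocks determined by symmetry. For a matrix $P>0$ and scalars $\alpha,\epsilon_1,\epsilon_2>0$, put
\[
\Omega_1(X,Y)=\begin{bmatrix}
H^TH-P+\epsilon_2N^TN&I&X^T&0&0\\
\star&-\alpha I&0&0&0\\
\star&\star&-\frac12P&P&Y\\
\star&\star&\star&P-2\epsilon_1I&0\\
\star&\star&\star&\star&-\epsilon_2I
\end{bmatrix},
\]
\[
\Omega_2(Z)=\begin{bmatrix}
-\mu^2I&Z^T&Z^T\\
\star&-\frac12P&0\\
\star&\star&-I
\end{bmatrix},
\qquad
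\gamma^*=\frac1{\sqrt{\alpha(1+\epsilon_1)}},
\qquad
\kappa=\frac1{\sqrt2}+\frac12\approx1.207.
\]

\section{Static Output Feedback Stabilization}

We begin with a system whose loop is already closed. The following statement strengthens \cite[Lemma~3]{AM}.

\begin{lemma}\label{analysis}
Consider the system
\[
(\Sigma_2):\quad x(k+1)=(\widetilde A+\widetilde MF(k)N)x(k)+\Phi(x(k),u(k))+\widetilde Bw(k),\qquad z(k)=Hx(k),
\]
with $F$ and $\Phi$ as in Section~2. Suppose that $P>0$ and $\alpha,\epsilon_1,\epsilon_2>0$ satisfy
\[
\Omega_1(P\widetilde A,P\widetilde M)\le0,\qquad \Omega_2(P\widetilde B)\le0.
\]
Then (a) and (b) hold whenever $\gamma<\kappa\gamma^*$.
\end{lemma}

\begin{proof}
Let $V(x)=x^TPx$. Fix a time $k$ with $x=x(k)\in\mathcal D$, and put
\[
x_+=x(k+1),\qquad f=F(k)Nx,\qquad q=\Phi(x,u)/\kappa.
\]
Since $\Phi=q/\sqrt2+q/2$, the state equation reads $x_+=a+b$, where
\[
a=\widetilde Ax+\widetilde Mf+q/\sqrt2,\qquad b=\widetilde Bw+q/2.
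\]
Evaluate the two LMIs at
\[
\xi=\col\bigl(x,\ x/\alpha,\ x_+,\ q/\sqrt2,\ f\bigr),\qquad
\eta=\col\bigl(w,\ x_+-q,\ q\bigr).
\]
Multiplying out gives
\begin{align*}
\xi^T\Omega_1\xi&=2x_+^TPa-\tfrac12V(x_+)+\tfrac12V(q)-\epsilon_1|q|^2\\
&\qquad+|z|^2-V(x)+\alpha^{-1}|x|^2+\epsilon_2\bigl(|Nx|^2-|f|^2\bigr),\\[2pt]
\eta^T\Omega_2\eta&=2x_+^TPb-\tfrac12V(x_+)-\tfrac12V(q)-|q|^2-\mu^2|w|^2.
\end{align*}
Adding these and using $a+b=x_+$, we obtain the identity
\begin{equation}\label{identity}
\begin{split}
\xi^T\Omega_1\xi+\eta^T\Omega_2\eta
&=V(x_+)-V(x)+|z|^2-\mu^2|w|^2\\
&\quad+(1+\epsilon_1)\bigl((\gamma^*)^2|x|^2-|q|^2\bigr)+\epsilon_2\bigl(|Nx|^2-|f|^2\bigr).
\end{split}
\end{equation}
The left side is nonpositive, $|f|\le|Nx|$, and $|q|\le(\gamma/\kappa)|x|$. Hence
\begin{equation}\label{dissipation}
V(x_+)-V(x)+|z|^2+\delta|x|^2\le\mu^2|w|^2,
\end{equation}
where $\delta=(1+\epsilon_1)\bigl((\gamma^*)^2-\gamma^2/\kappa^2\bigr)>0$.

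For $w=0$, this gives $V(x_+)\le(1-\delta/\lambda_{\max}(P))V(x)$. Every sublevel set of $V$ contained in $\mathcal D$ is therefore invariant, and $V$ decays geometrically on it. This proves (a). For $x(0)=0$, summing \eqref{dissipation} along a trajectory in $\mathcal D$ gives $\sum_{k<T}|z(k)|^2\le\mu^2\|w\|^2$ for every $T$. This proves (b).
\end{proof}

\begin{remark}
The ratio $\sqrt2:1$ can be read from the LMIs. Suppose that a part $s$ of $\Phi$ is assigned to $a$ and the remaining part $t$ to $b$. Then the fourth entry of $\xi$ becomes $s$, and $\eta=\col(w,x_+-2t,2t)$. The sum contains the term $V(s)-2V(t)$, which vanishes when $s=\sqrt2\,t$.
\end{remark}

\begin{remark}\label{local}
Suppose that $\{V\le r\}\subset\mathcal D$ and $V(x(0))+\mu^2\|w\|^2\le r$. Summing \eqref{dissipation} shows, by induction on $k$, that $V(x(k))\le r$ for all $k$. The trajectory thus stays in $\mathcal D$.
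\end{remark}

\subsection{Non-iterative LMI Solution}

The design theorem follows by the change of variables used in \cite{AM}.

\begin{theorem}\label{main}
Consider $(\Sigma_1)$. Suppose that scalars $\alpha,\epsilon_1,\epsilon_2>0$ and matrices $P>0$ and $G$ satisfy
\begin{equation}\label{LMIs}
\Omega_1(PA+GC,\ PM_1+GM_2)\le0,\qquad \Omega_2(PB_2+GD)\le0.
\end{equation}
The equation
\begin{equation}\label{gain}
(I_p\otimes PB_1B_1^T)\vect(\overline K)=\vect(G)
\end{equation}
has a solution $\overline K\in\mathbb R^{n\times p}$ if and only if
\begin{equation}\label{rank}
\rank(I_p\otimes PB_1B_1^T)=\rank\begin{bmatrix}I_p\otimes PB_1B_1^T&\vect(G)\end{bmatrix}.
\end{equation}
In that case the control law $u=Ky$ with $K=B_1^T\overline K$ achieves (a) and (b) for every $\gamma<\kappa\gamma^*$, and in particular for every $\gamma\le\gamma^*$.
\end{theorem}

\begin{proof}
Condition \eqref{rank} says that the right side of \eqref{gain} lies in the column space of the coefficient matrix, which proves the first claim. Read column by column, \eqref{gain} says that $PB_1K=G$. The closed loop is $(\Sigma_2)$ with
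\[
\widetilde A=A+B_1KC,\qquad \widetilde M=M_1+B_1KM_2,\qquad \widetilde B=B_2+B_1KD.
\]
Thus $P\widetilde A=PA+GC$, $P\widetilde M=PM_1+GM_2$ and $P\widetilde B=PB_2+GD$, and Lemma~\ref{analysis} applies.
\end{proof}

\begin{remark}
Theorem~1 of \cite{AM} imposes \eqref{LMIs} with strict inequalities, selects a solution by minimizing $\alpha+\epsilon_1$, and calls the resulting $\gamma^*$ the maximum admissible Lipschitz constant. As Remark~1 of that paper explains, the guarantee is that every constant up to $\gamma^*$ is tolerated. Theorem~\ref{main} contains this statement, because it applies to every feasible point. It also shows that ``maximum'' cannot mean that larger constants fail.

With strict inequalities the infimum of $\alpha+\epsilon_1$ is not attained, since $\alpha$ can always be lowered slightly. This causes no loss here. Boundary points are allowed in \eqref{LMIs}. Moreover, if the values $\gamma_j^*$ along a minimizing sequence satisfying \eqref{rank} converge to $\gamma^*_\infty\in(0,\infty)$, then $\gamma^*_\infty<\kappa\gamma_j^*$ for large $j$, so those gains already tolerate $\gamma^*_\infty$.
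\end{remark}

\subsection{Converting the BMI into an SDP}

The bilinear relation $G=PB_1K$ can be enforced through a linear equality, in the manner of Crusius and Trofino \cite{CT}. This gives the semidefinite program of \cite[Corollary~1]{AM}.

\begin{corollary}\label{sdp}
Consider $(\Sigma_1)$. Suppose that $\alpha,\epsilon_1,\epsilon_2>0$ and matrices $P>0$, $Q$ and $G_0$ satisfy $PB_1=B_1Q$ and \eqref{LMIs} with $G=B_1G_0$. Then $Q$ is invertible, and $K=Q^{-1}G_0$ achieves (a) and (b) for every $\gamma<\kappa\gamma^*$.
\end{corollary}

\begin{proof}
The matrix $B_1Q=PB_1$ has rank $m$, so the $m\times m$ matrix $Q$ is invertible. Then $PB_1K=B_1QK=G$, and the proof of Theorem~\ref{main} applies.
\end{proof}

The additional LMI imposed in \cite{AM} to make $Q$ invertible can therefore be omitted.

\section{Robustness Against Nonlinear Uncertainty}

The margin for an additive nonlinear uncertainty given in \cite[Proposition~1]{AM} is $\gamma^*-\gamma$. The same controller has a larger margin.

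\begin{proposition}
Let $K$ be given by Theorem~\ref{main} or Corollary~\ref{sdp}. Suppose that $|\Delta\Phi(x,u)|\le\Delta\gamma\,|x|$ on $\mathcal D$, uniformly in $u$, with $\Delta\gamma<\kappa\gamma^*-\gamma$. Then (a) and (b) hold with $\Phi+\Delta\Phi$ in place of $\Phi$.
\end{proposition}

\begin{proof}
By the triangle inequality, $\Phi+\Delta\Phi$ satisfies \eqref{growth} with constant $\gamma+\Delta\gamma<\kappa\gamma^*$.
\end{proof}

The next statement shows that no other analysis of these LMIs can give a larger universal factor for the $H_\infty$ bound. We make no such claim for stability alone.

\begin{proposition}\label{sharp}
There are plant matrices, a level $\mu$, and a minimizer of $\alpha+\epsilon_1$ subject to \eqref{LMIs} that satisfies \eqref{rank} and has the following property. For every $\gamma>\kappa\gamma^*$ there is a smooth nonlinearity $\Phi$, with global Lipschitz constant $\gamma$ and of third order at the origin, for which (b) fails with $\mathcal D=\mathbb R^n$ whatever the gain $K$.
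\end{proposition}

The example in the next section proves this.

\section{Numerical Example}

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $c=1-1/\sqrt2$. Take the open-loop unstable plant
\[
A=\begin{bmatrix}c&0\\0&2\end{bmatrix},\qquad B_1=C^T=e_2,\qquad B_2=\frac{e_1}{\sqrt8},\qquad H=\sqrt c\,e_1^T,\qquad \mu=\sqrt c,
\]
with $D$, $M_1$, $M_2$ and $N$ all zero.

\medskip\noindent\emph{A feasible point.}
Put $\rho=2\sqrt2-2$ and
\[
P=\rho I,\qquad K=c-2,\qquad G=PB_1K,\qquad \alpha=1+\epsilon_1=1/c,\qquad \epsilon_2=1.
\]
Then \eqref{rank} holds, $PA+GC=\rho cI$ and $P-2\epsilon_1I=-4I$. Eliminating the fourth block of $\Omega_1$ turns its third diagonal block into $(-\rho/2+\rho^2/4)I=-\rho cI$. Eliminating the second, third and fifth blocks then leaves
\[
H^TH+(c-\rho+\rho c)I=H^TH-cI\le0.
\]
Eliminating the last two blocks of $\Omega_2$ leaves $-\mu^2+(2\rho+\rho^2)/8=0$. All the pivots are negative definite, so \eqref{LMIs} holds. At this point
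\[
\gamma^*=c\approx0.2929,\qquad \kappa\gamma^*=1/\sqrt8\approx0.3536.
\]

\medskip\noindent\emph{Failure above $\kappa\gamma^*$.}
Let $\gamma>1/\sqrt8$ and $\Phi(x,u)=\gamma(x_1-\tanh x_1)e_1$. This function has Lipschitz constant $\gamma$ and is of third order at the origin. On the axis $x_2=0$ we have $y=0$. For every gain, the state therefore stays on this axis and obeys
\[
x_1(k+1)=cx_1(k)+\gamma\bigl(x_1(k)-\tanh x_1(k)\bigr)+w(k)/\sqrt8.
\]
As $R$ ranges over $(0,\infty)$, the number $\theta=\gamma(1-R^{-1}\tanh R)$ takes every value in $(0,\gamma)$. Choose $R$ so that $1/\sqrt8<\theta<1/\sqrt2$. The constant input $w=\sigma R$, where $\sigma=2-\sqrt8\,\theta\in(0,1)$, holds the state at $Re_1$.

Starting from $x(0)=0$, choose $w(0)$ to reach $Re_1$, hold the state there through time $T$, choose $w(T)$ to return to the origin, and set $w=0$ afterwards. The values $w(0)$ and $w(T)$ do not depend on $T$. Hence
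\[
\|z\|^2=\mu^2R^2T,\qquad \|w\|^2=\sigma^2R^2T+O(1),
\]
and (b) fails for large $T$.

\medskip\noindent\emph{Optimality.}
Any solution of \eqref{LMIs} for this plant satisfies the hypotheses of Lemma~\ref{analysis} with $\widetilde A=A+P^{-1}GC$, $\widetilde M=0$ and $\widetilde B=B_2$. The trajectories just constructed have $Cx=0$, so they are also trajectories of that system. The lemma therefore forces $\kappa/\sqrt{\alpha(1+\epsilon_1)}\le1/\sqrt8$, that is, $\alpha(1+\epsilon_1)\ge c^{-2}$. The arithmetic--geometric mean inequality gives $\alpha+(1+\epsilon_1)\ge2/c$, with equality at our point. This proves Proposition~\ref{sharp}. \qed

\begin{remark}
Strict LMIs do not permit a larger factor either. For the same plant and gain, the elimination above shows that $P=\frac12I$, $G=PB_1K$, $\alpha=\epsilon_1=100$, $\epsilon_2=1$ is strictly feasible. By convexity, the minimizer is a limit of strictly feasible points with this gain.
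\end{remark}

\begin{remark}
We have not reused the example of \cite{AM}, because the values reported there do not satisfy the LMIs as printed. Evaluating $\Omega_1\le0$ at $\col(x,x/\alpha,0,0,0)$ and at $\col(0,0,2x,x,0)$ gives $\alpha^{-1}I\le P\le\frac23\epsilon_1I$. Every feasible point thus has $\alpha\epsilon_1\ge3/2$, whereas the reported values are $\alpha=0.3013$ and $\epsilon_1=0.2076$. The theorem itself is unaffected.
\end{remark}

\section{Conclusions}

The SOF theorem of Abbaszadeh and Marquez follows from the single identity \eqref{identity} and their change of variables. Under the same rank condition and on the same region, the identity gives exponential stability and the $H_\infty$ bound from nonstrict LMIs, for all Lipschitz constants below $\frac{1+\sqrt2}{2}\gamma^*$. For the $H_\infty$ bound, this factor is the largest that holds over the whole class of plants.

\end{document}
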